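# Global Finite Convergence of Subgradient Reflections with and without Convexity: Theory and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of relaxed subgradient projections usually excludes the limiting parameter, at which each step is a full reflection. We show that at this parameter the method solves a large class of nonconvex problems globally. Consider finitely many constraints in $\mathbb R^d$, each a half-space, a ball or the complement of a ball, subject to a constraint qualification. Every solvable 0–1 linear system can be written in this way. We prove that subgradient reflections, applied in random order or in the order given by any normal sequence, reach the feasible set in finitely many steps from almost every starting point. The measure of the starting points that need more than $n$ steps decays exponentially. The result fails for reflections in nearest points, for steps shortened by any fixed factor, and for the cyclic order. We also extend the finite termination theorem of Motzkin and Schoenberg to arbitrary convex inequalities with a Slater point. There our bound is exponential in the dimension, and we show that this is unavoidable.

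## 1 Introduction

A feasibility problem asks for a point satisfying finitely many constraints. A reflection method looks for one by reflecting the current iterate in one constraint after another. Motzkin and Schoenberg [23] proved that repeated reflection in a farthest violated hyperplane solves a system of linear inequalities in finitely many steps, provided the solution set has an interior point. Today the best known reflection method is the Douglas–Rachford method. It often solves satisfiability, colouring and Sudoku instances, although these are far from convex [3, 17].

Theorems explain little of this success. Local convergence is known under regularity assumptions [20]. Global convergence is known for particular geometries, among them a sphere and a line [8], a half-space and a finite set [4], and a hyperplane and the graph of a suitable function [14]. A continuous-time limit is studied in [21]. Outside the projection literature, Ercsey-Ravasz and Toroczkai [18] designed a differential equation for satisfiability that avoids traps by means of exponentially growing auxiliary variables. Sumi [27] showed that random relaxation makes Newton's method globally convergent for polynomials in one complex variable. We have not found in the literature a global convergence theorem for a classical projection or reflection method, with explicit steps, on an NP-complete class of problems.

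For constraints given by functions, nearest point projections are often replaced by subgradient projections [13, 24]. Finite termination is then usually obtained by perturbing the constraints or modifying the step sizes [6, 7, 15]. Díaz Millán, Lindstrom and Roshchina [16] analysed averaged relaxations of subgradient projections and other cutters. They exclude the composition of two full reflections, and they show that it can have useless fixed points. It is also excluded from the wider parameter range in [12]. The paper [16] closes by asking how subgradient projections differ from exact ones for sets such as circles and ellipses, and what happens for nonconvex functions.

We study the excluded case for the problem of finding

$$x\in F:=\{x\in\mathbb R^d : f_i(x)\le 0,\ i=1,\dots,m\}.\tag{1}$$

We have three aims.

1. We prove that subgradient reflections terminate for all convex $f_i$ with a Slater point, with a uniform bound (Theorem 1).
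2. We prove that they terminate from almost every starting point when $f_i(x)=\alpha_i\|x\|^2+\langle b_i,x\rangle+c_i$ with $\alpha_i$ of *arbitrary sign*, under a constraint qualification and in any normal order (Theorem 2). This is our main result. It covers 0–1 programming, and the steps involve no noise, restarts or tuning.
3. We show by examples that nearest point projections, relaxed steps and the cyclic order can each be trapped on such problems.

Several ideas come from outside optimisation. When the circles $\{f_i=0\}$ bound a fundamental domain of a discrete reflection group in the plane, termination almost everywhere follows from Ahlfors' theorem on limit sets [1]. Our reflections need not generate a discrete group, and their order matters. We combine Ahlfors' use of harmonic measure with two-point symmetrisation [5], adapt Buzzi's counting argument for piecewise isometries [11], and use the method of Lasota and Yorke [19, 22]. A precursor of the uniform bound in Theorem 1 is Sinai's bound for polyhedral angles [26].

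#### Outline

Section 2 defines the method and rewrites it as a piecewise linear iteration in two more dimensions. Section 3 proves the two theorems and gives the examples. Section 4 treats problems without a constraint qualification and 0–1 systems. Section 5 lists what remains open.

## 2 Background and preliminaries

We write $t_+=\max\{t,0\}$ and use the parametrisation of [16].

**Definition 1.** Let $f:\mathbb R^d\to\mathbb R$ be convex or differentiable, and let $s(x)$ be a subgradient or the gradient of $f$ at $x$. For $\gamma\in[0,2)$ put

$$\mathcal R_f^\gamma x=x-(2-\gamma)\frac{f(x)}{\|s(x)\|^2}s(x)\quad\text{if }f(x)>0,\qquad \mathcal R_f^\gamma x=x\quad\text{otherwise}.$$

The map $\mathcal R_f:=\mathcal R^0_f$ is the *subgradient reflection*. A *control* is a sequence $(i_n)$ in $\{1,\dots,m\}$, and the corresponding *reflection sequence* is $x_{n+1}=\mathcal R_{f_{i_n}}x_n$. It *terminates* if some $x_n$ lies in $F$, after which it is constant.

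A *word* is a finite sequence of indices, and a *sweep* is a word containing every index. A control is *normal* if, for each $l$, cutting it into consecutive blocks of length $l$ produces each word of length $l$ with asymptotic frequency $m^{-l}$. A sequence of independent uniform indices is almost surely normal. An explicit normal control is Champernowne's sequence, obtained by writing the positive integers one after another in base $m\ge2$; see [10, Chapter 4].

**Definition 2.** A function $f(x)=\alpha\|x\|^2+\langle b,x\rangle+c$ is *spherical* if it changes sign, that is, if $\|b\|^2>4\alpha c$. System (1) is a *regular spherical system* if all $f_i$ are spherical, $F\neq\emptyset$, and the following hold:

1. for each $z\in F$ there is $v$ with $\langle\nabla f_i(z),v\rangle<0$ whenever $f_i(z)=0$;
2. either some $\alpha_i>0$, or there is $v$ with $\langle b_i,v\rangle<0$ whenever $\alpha_i=0$.

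The first condition is the Mangasarian–Fromovitz constraint qualification. The second is the same condition at the point $\infty$. It holds whenever one constraint is a ball, and whenever no constraint is a half-space.

**Example 1.** Let $f(x)=1-\|x\|^2$ and $0<\|x\|<1$. Then $\mathcal R_fx=x/\|x\|^2$ is the inversion in the unit sphere. Reflection in the nearest point gives $(2-\|x\|)x/\|x\|$ instead. The two maps agree to first order at the sphere, but the inversion is conformal and reaches the whole exterior.

### A linear model for spherical systems

We use the standard linear model of Möbius geometry [25, Chapters 3 and 4]. Give $\mathbb L=\mathbb R\times\mathbb R^d\times\mathbb R$ the form

$$[(s,x,t),(s',x',t')]=\langle x,x'\rangle-\tfrac12(st'+s't),$$

which has signature $(d+1,1)$. The rays through $\hat x=(1,x,\|x\|^2)$ and $\hat\infty=(0,0,1)$ make up one half of the cone $[X,X]=0$. We identify this set of rays with $\mathbb S=\mathbb R^d\cup\{\infty\}$. Hyperbolic space is

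$$\mathbb H=\{P_{y,\tau}=\tau^{-1}(1,y,\|y\|^2+\tau^2):y\in\mathbb R^d,\ \tau>0\},$$

one sheet of the hyperboloid $[P,P]=-1$. A *Lorentz map* is a linear map preserving the form and $\mathbb H$. Lorentz maps act transitively on $\mathbb S$. For $Z\in\mathbb S$ the form is positive semidefinite on $Z^\perp=\{Y:[Y,Z]=0\}$, so the Cauchy–Schwarz inequality holds there.

Rescaling $f_i$ does not change $\mathcal R_{f_i}$, so assume $\|b_i\|^2-4\alpha_ic_i=1$. Put $N_i=(-2\alpha_i,b_i,-2c_i)$. Then $[N_i,N_i]=1$ and

$$[\hat x,N_i]=f_i(x),\qquad[\hat\infty,N_i]=\alpha_i,\qquad[P_{y,\tau},N_i]=\frac{f_i(y)+\alpha_i\tau^2}{\tau}.\tag{2}$$

Define the *reflection* $\sigma_i$, which is a Lorentz map, and the *fold* $\Phi_i$ by

$$\sigma_iX=X-2[X,N_i]N_i,\qquad\Phi_iX=X-2[X,N_i]_+N_i.$$

Since $\|\nabla f_i\|^2=1+4\alpha_if_i$, the null vector $\sigma_i\hat x$ has first component $\|\nabla f_i(x)\|^2$. Its second component is $\|\nabla f_i(x)\|^2x-2f_i(x)\nabla f_i(x)$. Hence **the fold $\Phi_i$ acts on $\mathbb S$ as the subgradient reflection $\mathcal R_{f_i}$**.

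The only point where $\mathcal R_{f_i}$ is undefined is the centre of an excluded ball, which $\Phi_i$ sends to $\infty$. Only countably many starting points can be led to such a centre. For a word $w=(i_1,\dots,i_n)$ we write $\Phi_w=\Phi_{i_n}\cdots\Phi_{i_1}$.

Let $\hat F=\{Z\in\mathbb S:[Z,N_i]\le0\text{ for all }i\}$, and call $i$ *active* at $Z$ if $[Z,N_i]=0$. The two conditions of Definition 2 say that each $Z\in\hat F$ has some $V\in Z^\perp$ with $[V,N_i]<0$ for all active $i$. This property is invariant under Lorentz maps, so a regular system has the following normal form.

> **(N)** A Lorentz map moves any given $Z\in\hat F$ to $\infty$. The constraints active at $Z$ then become affine, with $\|b_i\|=1$ and $\langle b_i,v\rangle\le-1$ for some $v$. The others have $\alpha_i<0$, so they hold strictly outside a bounded set.

A regular system has a strictly feasible point. By (2) we can therefore fix $O\in\mathbb H$ with $[O,N_i]<0$ for all $i$. Define the *height* $h(X)=-[X,O]$ and the Euclidean norm $|X|^2=[X,X]+2h(X)^2$ on $\mathbb L$. Then $h(N_i)>0$ and

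$$h(\Phi_iX)=h(X)-2h(N_i)[X,N_i]_+\le h(X).\tag{3}$$

Represent each point of $\mathbb S$ by its vector of height $1$. This makes $\mathbb S$ a round unit sphere, with $|X-Y|^2=-2[X,Y]$. It follows that a Lorentz map $g$ acts conformally on $\mathbb S$, with dilation

$$|g'(X)|=1/h(gX).\tag{4}$$

By (3) and (4), each branch of a subgradient reflection has dilation at least $1$ in this metric.

For $P\in\mathbb H$ let $\omega_P$ be the probability measure with density $(-[X,P])^{-d}$ relative to the uniform measure $\omega=\omega_O$. Lorentz maps satisfy $g_*\omega_P=\omega_{gP}$. In Euclidean coordinates,

$$d\omega_{P_{y,\tau}}(x)=\text{const}\cdot\Big(\frac{\tau}{\|x-y\|^2+\tau^2}\Big)^d\,dx.\tag{5}$$

### Functions of bounded variation

Write $\|\phi\|_1=\int|\phi|\,d\omega$, and let $\operatorname{Var}\phi$ be the total variation of $\phi$ on $\mathbb S$. For smooth $\phi$ it equals $\int|\nabla\phi|\,d\omega$. The space $BV$ has norm $\|\phi\|_1+\operatorname{Var}\phi$. A *cap* is a set $\{X\in\mathbb S:[X,M]>0\}$ with $[M,M]=1$. We use the following standard facts; see [2, Chapter 3].

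* **(B1)** $BV$ embeds compactly in $L^1$ and continuously in $L^{d/(d-1)}$ (in $L^\infty$ if $d=1$).
* **(B2)** For a finite smooth partition of unity $(\chi_a)$, we have $\sum_a\operatorname{Var}(\chi_a\phi)\le\operatorname{Var}\phi+C_\chi\|\phi\|_1$.
* **(B3)** Let $g_*\phi=(\phi|g'|^{-d})\circ g^{-1}$. If $|g'|\ge\Lambda$ on the support of $\phi$, then $\operatorname{Var}(g_*\phi)\le\Lambda^{-1}\operatorname{Var}\phi+C_g\|\phi\|_1$.
* **(B4)** If $Q$ is an intersection of $q$ caps, then $\operatorname{Var}(1_Q\phi)\le(q+1)\operatorname{Var}\phi+C_Q\|\phi\|_1$.

The constant in (B4) arises as follows. For a cap $D$, extend its outer unit normal to a smooth vector field of length at most $1$. The divergence theorem then bounds the trace of $|\phi|$ on $\partial D$ by $\operatorname{Var}\phi+C_D\|\phi\|_1$.

## 3 Convergence of Reflection Methods

We begin with convex constraints. The result is also needed for the nonconvex case.

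**Theorem 1.** Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex, with $f_i(p)\le-\delta<0$ for all $i$. Let $x_0\notin F$ and $R\ge\|x_0-p\|$. Let $L$ bound the norms of all subgradients on the closed ball $\mathbb B(p,R)$, and put $\kappa=LR/\delta$. For every choice of subgradients, the reflection sequence has total length at most $\kappa R$ and terminates within

$$m\,(9\kappa^3)^d\,\lceil6\kappa^2\log(2\kappa)\rceil$$

sweeps.

*Proof.* We may assume that the control consists of infinitely many sweeps. Note that $\kappa>1$. Put $s_n=\|x_{n+1}-x_n\|$. For a step with $f_{i_n}(x_n)>0$, let $g_n$ be the chosen subgradient and put

$$a_n(q)=f_{i_n}(x_n)+\langle g_n,q-x_n\rangle\le f_{i_n}(q).$$

Expanding the square gives

$$\|x_{n+1}-q\|^2=\|x_n-q\|^2+2s_n\,a_n(q)/\|g_n\|\qquad(q\in\mathbb R^d).\tag{6}$$

So the distance to each point of $F$ is nonincreasing. Since $a_n(x_n)>0$ and $a_n(p)\le-\delta$, we have $L/\kappa\le\|g_n\|\le L$. Taking $q=p$ in (6) yields

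$$\|x_{n+1}-p\|\le\|x_n-p\|-s_n/\kappa.$$

Hence the total length is at most $\kappa R$, and the sequence has a limit $z$. The remaining length $\ell_n=\sum_{t\ge n}s_t$ satisfies

$$\|x_n-z\|\le\ell_n\le\kappa\|x_n-z\|.\tag{7}$$

Suppose a sweep starts at $x_n$, with $\varphi=\max_if_i(x_n)>0$. The segment from $x_n$ to $p$ contains a feasible point within $R\varphi/\delta$ of $x_n$. So $\|x_n-z\|\le2R\varphi/\delta$, and $\ell_n\le2\kappa^2\varphi/L$.

The sweep has length at least $\varphi/L$. Indeed, if it travels a distance $\lambda<\varphi/L$ before using a most violated constraint, then that step has length at least $2(\varphi/L-\lambda)$. Therefore each sweep multiplies $\ell_n$ by at most $1-1/(2\kappa^2)$. Group the sweeps into *epochs* of $\lceil6\kappa^2\log(2\kappa)\rceil$ sweeps. An epoch from time $n$ to time $n'$ has $\ell_{n'}\le\ell_n/(8\kappa^3)$.

Consider an epoch with $x_n\notin F$, so that $\ell_n>0$. By (7),

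$$\|x_n-z\|^2-\|x_{n'}-z\|^2\ge\tfrac34\,\ell_n^2/\kappa^2.$$

Summing (6) with $q=z$, we find a step $t$ of the epoch with

$$-a_t(z)\ge\tfrac38L\ell_n/\kappa^3.$$

Mark one such step. Every nonzero step $u\ge n'$ satisfies

$$-a_u(z)\le L\|x_u-z\|\le\tfrac18L\ell_n/\kappa^3.$$

If $i_u=i_t$, convexity gives $a_u(x_t)\le a_t(x_t)$, and so

$$\langle g_t-g_u,x_t-z\rangle\ge a_u(z)-a_t(z)\ge\tfrac14L\ell_n/\kappa^3.$$

Since $\|x_t-z\|\le\ell_n$, we get $\|g_t-g_u\|\ge L/(4\kappa^3)$.

A ball of radius $L$ contains at most $(1+8\kappa^3)^d$ points with this separation. So at most $m(9\kappa^3)^d$ steps are marked, and at most that many epochs start outside $F$. ∎

The exponential dependence on $d$ is real, and termination fails in Hilbert space.

**Example 2.** Let $w,e_0,\dots,e_M$ be unit vectors with $e_n\perp w$ and $|\langle e_n,e_k\rangle|\le0.1$ for $n\ne k$. In $\mathbb R^d$, random sign vectors and Hoeffding's inequality give such vectors with $M+1=\lfloor e^{(d-1)/400}\rfloor$. Put

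$$x_n=2^{-n}(e_n+w),\qquad g_n=e_n-\tfrac12e_{n+1}+\tfrac12w,\qquad a_n(x)=\langle g_n,x\rangle-\tfrac34\,2^{-n},$$

and let $f=\max_{n<M}a_n$. The hyperplane $\{a_n=0\}$ is the perpendicular bisector of $x_n$ and $x_{n+1}$. We have $a_n(x_n)\ge0.7\cdot2^{-n}$, while $a_k(x_n)\le0.65\cdot2^{-n}$ for $k\ne n$. Hence $\mathcal R_fx_n=x_{n+1}$ for $n<M$, and at least $M$ steps are needed. Yet $p=-w$ gives $\kappa<9$. With an infinite orthonormal sequence $(e_n)$ in $\ell_2$ and $f=\sup_na_n$, the sequence never terminates.

For the next four lemmas we fix a regular spherical system. Constants may depend on it. We first show that an orbit which survives must be expanded.

**Lemma 1.** There is a word $w_*$ such that each $X\in\mathbb S$ satisfies $\Phi_{w_*}X\in\hat F$ or $h(\Phi_{w_*}X)\le\frac12h(X)$.

*Proof.* Let $Z\in\hat F$, and use the normal form (N). Start at a point $y_0$ of large norm and apply only the constraints active at $Z$. Theorem 1 applies with

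$$p=2\|y_0\|v,\qquad\delta=\|y_0\|,\qquad L=1,\qquad R=(1+2\|v\|)\|y_0\|.$$

Here $\kappa=1+2\|v\|$ does not depend on $y_0$. By (6) with $q=0$ and the bound on the total length, $\|y_n\|^2\ge\|y_0\|^2-C\|y_0\|$. So if $\|y_0\|$ is large, the other constraints are never violated, and $(y_n)$ is the reflection sequence of the whole system.

By compactness, there are $r_0$ and an open set $\mathcal O\supset\hat F$ such that every sequence starting in $\mathcal O$ reaches $\hat F$ within $r_0$ sweeps.

On $\mathbb S\setminus\mathcal O$ we have $\max_i[X,N_i]\ge\eta$ for some $\eta>0$. For a sweep starting there, with iterates $X_t\in\mathbb L$, let $D=\sum_t[X_t,N_{i_t}]_+$. During the sweep each $[X_t,N_i]$ changes by at most $CD$. At the step using an initially most violated constraint, this gives $D\ge\eta-CD$. By (3), the sweep multiplies the height by at most a constant $\theta<1$.

Choose $r_1$ with $\theta^{r_1}\le\frac12$, and let $w_*$ consist of $r_0+r_1$ copies of $(1,\dots,m)$. ∎

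Next we show that no set of positive measure is a trap for all controls at once. The constraints, although nonconvex on $\mathbb S$, define a convex polyhedron in $\mathbb H$, and the proof exploits this.

**Lemma 2.** The set $U=\bigcup_w\Phi_w^{-1}(\hat F)$, where $w$ ranges over all words, has full measure in $\mathbb S$.

*Proof.* Put $u(P)=\omega_P(U)$, a continuous function on $\mathbb H$. We claim that

$$u(P)\ge u(\Phi_iP).\tag{8}$$

We may assume $[P,N_i]>0$. Let $B=\{X\in\mathbb S:[X,N_i]>0\}$, and let $k_P$ be the density of $\omega_P$. Splitting $\mathbb S$ into $B$ and $\sigma_iB$ gives

$$u(P)-u(\sigma_iP)=\int_B\big(1_U(X)-1_U(\sigma_iX)\big)\big(k_P(X)-k_{\sigma_iP}(X)\big)\,d\omega(X).$$

On $B$ we have $\sigma_iX=\Phi_iX$, and $\Phi_iX\in U$ implies $X\in U$. So the first factor is nonnegative. The second is nonnegative because

$$-[X,\sigma_iP]=-[X,P]+2[P,N_i][X,N_i]\ge-[X,P].$$

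This proves (8).

Apply the folds cyclically to any $P\in\mathbb H$, obtaining a sequence $(P_n)$. Heights on $\mathbb H$ are positive, so (3) gives $\sum_n[P_n,N_{i_n}]_+<\infty$. Therefore $P_n$ converges to a point of

$$\Pi=\{P\in\mathbb H:[P,N_i]\le0\text{ for all }i\}.$$

By (8), everywhere on $\mathbb H$ we have

$$u\ge c_0:=\inf_{P\in\Pi}\omega_P(\hat F).$$

We show that $c_0>0$. The set $\hat F$ has interior points, so $\omega_P(\hat F)$ is positive and continuous in $P$. If $c_0=0$, there are therefore $P_j\in\Pi$ with

$$\omega_{P_j}(\hat F)\to0,\qquad h(P_j)\to\infty,\qquad P_j/h(P_j)\to Z\in\hat F.$$

The densities $k_{P_j}$ tend to $0$ uniformly on compact sets not containing $Z$.

Use (N) at $Z$, and write $P_j=P_{y_j,\tau_j}$. By (2), $y_j$ satisfies the active constraints. So does every point of $y_j+K$, where

$$K=\{x:\langle b_i,x\rangle<0\text{ for all active }i\}$$

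is a nonempty open cone. By (5), $\omega_{P_j}(y_j+K)$ equals the normalised solid angle of $K$, a positive constant. The other constraints fail only in a bounded set, whose $\omega_{P_j}$-measure tends to $0$. This contradicts $\omega_{P_j}(\hat F)\to0$.

Finally, suppose that $\mathbb R^d\setminus U$ has positive measure, and let $y$ be one of its density points. The kernel (5) is an approximate identity, so $u(P_{y,\tau})\to0$ as $\tau\to0$. This contradicts $u\ge c_0$. ∎

Lemma 2 does not yet give convergence. Folds are two-to-one, so they might concentrate mass near the null set $\mathbb S\setminus U$ faster than expansion spreads it. To exclude this, we show that $n$ folds create only subexponentially many pieces near any point.

For the induction we generalise words. A *program* of length $n$ is a sequence of maps $\Psi_t\in\{\mathrm{Id},\sigma_{i_t},\Phi_{i_t}\}$, $t=1,\dots,n$. We write $\Psi^t=\Psi_t\cdots\Psi_1$ and call $t$ a *fold time* if $\Psi_t=\Phi_{i_t}$. A word is a program in which all times are fold times.

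A *cell* is a nonempty set of the form

$$\{X\in\mathbb L:\varepsilon_t[\Psi^{t-1}X,N_{i_t}]>0\text{ at all fold times }t\},\qquad\varepsilon_t=\pm1.$$

On a cell each $\Psi^t$ coincides with a Lorentz map. So a cell meets $\mathbb S$ in an intersection of at most $n$ caps, and the cells cover $\mathbb S$ up to a null set.

**Lemma 3.** There are numbers $c(n)=e^{o(n)}$ such that, for every word of length $n$, each $Z\in\mathbb S$ has a neighbourhood meeting at most $c(n)$ of its cells.

*Proof.* Put $Z_t=\Psi^tZ$. Say that a program is *attached to* $Z$ if $[Z_{t-1},N_{i_t}]=0$ at fold times, and $[Z_{t-1},N_{i_t}]\ge0$ whenever $\Psi_t=\sigma_{i_t}$. Near $Z$, a word agrees step by step with such a program: replace each fold with $[Z_{t-1},N_{i_t}]\neq0$ by the branch that it uses. So it suffices to count all cells of attached programs.

Let $g_t$ be the Lorentz map obtained from $\Psi^t$ by omitting the folds, so that $Z_t=g_tZ$. At fold times put $M_t=g_t^{-1}N_{i_t}\in Z^\perp$. Let $W$ be the span of these vectors, and call $\dim W\le d+1$ the *rank* of the program.

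Let $c_j(n)$ be the largest number of cells of an attached program of length at most $n$ and rank at most $j$. Then $c_0(n)=1$. We prove $c_j(n)=e^{o(n)}$ by induction on $j$.

Fix an attached program of length $n$ and rank $j\ge1$. Put $W_t=g_tW\subset Z_t^\perp$, and define the seminorms

$$\|X\|_t=\max\{[X,Y]:Y\in W_t,\ |Y|\le1\}.$$

At a fold time $N_{i_t}\in W_{t-1}=W_t$. Hence every branch of $\Psi_t$ maps $W_{t-1}$ onto $W_t$, and

$$\|\Psi_tX\|_t\le C\|X\|_{t-1}.\tag{9}$$

Here and below, constants do not depend on the program or on $Z$.

*Step 1: the distortion is polynomial.* Suppose $\Psi_t=\sigma_i$. By (3), the ratio $\theta=h(Z_t)/h(Z_{t-1})$ lies in $(0,1]$. The vector $E=\sigma_iO-\theta O$ belongs to $Z_{t-1}^\perp$, and $[E,E]\le2h(\sigma_iO)$. For $Y\in Z_{t-1}^\perp$ with $[Y,Y]=1$, Cauchy–Schwarz gives

$$|h(\sigma_iY)|=|\theta h(Y)-[Y,E]|\le|h(Y)|+C.$$

Starting from $g_sM_s=N_{i_s}$, we obtain $|g_tM_s|\le Cn$ for all fold times $s\le t$.

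Let $A$ be any linear branch of $\Psi^t$. Then $Ag_t^{-1}$ is a product of at most $n$ reflections in the vectors $g_tM_s$. These reflections preserve $W_t$ and the form. By Cauchy–Schwarz, each moves a vector $Y\in W_t$ by at most $Cn[Y,Y]^{1/2}$. So $Ag_t^{-1}$ and its inverse have norm at most $Cn^2$ on $W_t$. Since $\Psi^t$ is continuous and piecewise linear, it follows that

$$\|g_tX\|_t\le Cn^2\|\Psi^tX\|_t,\qquad\|\Psi^tX-\Psi^tX'\|_t\le Cn^2\|g_t(X-X')\|_t.\tag{10}$$

*Step 2: polynomially many thin cones.* Let $\delta\in(0,1)$, and let $q$ be a positive integer. For each $t=0,\dots,n$, write $\|g_tX\|_t^2=\sum_{a=1}^j\lambda_a(X)^2$ with independent linear functionals $\lambda_a$. Take the hyperplanes

$$\lambda_a=0,\qquad q\lambda_a=p\lambda_b\quad(a\ne b,\ p\in\mathbb Z,\ |p|\le q).$$

Over all $t$ there are at most $Cnq$ hyperplanes. They cut $\mathbb L$ into at most $(Cnq)^{d+2}$ open *chambers*.

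Fix $t$ and a chamber. The index $b$ maximising $|\lambda_b|$ and the sign of $\lambda_b$ are constant on the chamber, and each ratio $\lambda_a/\lambda_b$ varies by at most $1/q$. So for $X,X'$ in the chamber, the number $\tau=\lambda_b(X)/\lambda_b(X')>0$ satisfies

$$\|g_t(X-\tau X')\|_t\le(j/q)\|g_tX\|_t.$$

Take $q=\lceil Cn^4/\delta\rceil$ with $C$ large. By (10) and positive homogeneity,

$$\|\Psi^tX-\tau\Psi^tX'\|_t\le\delta\|\Psi^tX\|_t,\qquad\|\Psi^tX\|_t>0.\tag{11}$$

*Step 3: the rank drops in short windows.* Fix $k$, a chamber $\Gamma$, and a window of at most $k$ consecutive times starting at $t+1$. Call a fold time $u$ in the window *ambiguous* if $[\Psi^{u-1}X,N_{i_u}]$ takes both strict signs for $X\in\Gamma$.

Replace every other fold in the window by the branch that it uses on the image of $\Gamma$. This gives a program of length at most $k$, attached to $Z_t$, whose fold times are the ambiguous times. Denote its vectors by $M'_u$. They lie in $W_t$. They also lie in the finite set $\mathcal N_k$ of images of $N_1,\dots,N_m$ under products of at most $k$ of the $\sigma_i$.

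Fix $X\in\Gamma$ and put $X_u=\Psi^uX$. At an ambiguous time $u$, apply (11) with a point $X'$ giving the opposite sign. Together with (9), this gives

$$|[X_{u-1},N_{i_u}]|\le C\delta\|X_{u-1}\|_{u-1}\le C_k\delta\|X_t\|_t.$$

Expanding the earlier folds of the window, we have

$$[X_t,M'_u]=[X_{u-1},N_{i_u}]+2\sum_{v<u\text{ ambiguous}}[X_{v-1},N_{i_v}]_+\,[M'_v,M'_u].$$

Hence $|[X_t,M'_u]|\le C_k\delta\|X_t\|_t$.

Suppose that the $M'_u$ span $W_t$. Since $\mathcal N_k$ is finite, every $Y\in W_t$ with $|Y|\le1$ is then a combination of them with coefficients bounded in terms of $k$. So $\|X_t\|_t\le C_k\delta\|X_t\|_t$. Choosing $\delta=\delta(k)$ small makes this impossible. Thus the new program has rank at most $j-1$.

*Step 4: counting.* By Step 3, the points of a chamber realise at most $c_{j-1}(k)$ patterns of strict signs in each window. Every cell is open, so it meets some chamber. Therefore

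$$c_j(n)\le C_k\,n^{5(d+2)}\,c_{j-1}(k)^{\lceil n/k\rceil}.$$

It follows that $\limsup_n\frac1n\log c_j(n)\le\frac1k\log c_{j-1}(k)$ for every $k$. The right side tends to $0$ by the induction hypothesis. Put $c(n)=c_{d+1}(n)$. ∎

We now follow the density of the points that have not terminated. For a word $w$ and $\phi\in L^1$, let $\mathcal L_w\phi$ be the density of the image of $\phi\,d\omega$ under $\Phi_w$, restricted to $\mathbb S\setminus\hat F$. Feasible points are fixed, so for the concatenation $ww'$ we have $\mathcal L_{ww'}=\mathcal L_{w'}\mathcal L_w$. Put

$$S_w=\{X\in\mathbb S:\Phi_wX\notin\hat F\}.$$

Then

$$\|\mathcal L_w\phi\|_1\le\int_{S_w}|\phi|\,d\omega,\quad\text{with equality if }\phi\ge0.\tag{12}$$

We write $\mathbb E$ for the average over all words of a given length.

**Lemma 4.** There are a length $k$, a constant $B$, and numbers $A(w)\ge0$ for the words of length $k$, such that $\mathbb EA(w)\le\frac12$ and

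$$\operatorname{Var}(\mathcal L_w\phi)\le A(w)\operatorname{Var}\phi+B\|\phi\|_1\qquad(\phi\in BV).$$

*Proof.* Let $r$ be the length of $w_*$. Cut a word $w$ of length $k$ into $\lfloor k/r\rfloor$ blocks of length $r$ and a remainder. Let $\nu(w)$ count the blocks equal to $w_*$.

Partition $S_w$, up to a null set, according to the cell containing $X$ and the first constraint violated by $\Phi_wX$. Each piece $Q$ is an intersection of at most $k+m$ caps, on which $\Phi_w$ equals a Lorentz map $g_Q$. By Lemma 1, (3) and (4), we have $|g_Q'|\ge2^{\nu(w)}$ on the closure of $Q$.

By Lemma 3 there is a finite smooth partition of unity $(\chi_a)$ such that each support meets at most $m\,c(k)$ pieces. We have

$$\mathcal L_w\phi=\sum_a\sum_Q(g_Q)_*(1_Q\chi_a\phi).$$

Applying (B3), (B4) and (B2) in turn gives the stated inequality with

$$A(w)=m(k+m+1)\,c(k)\,2^{-\nu(w)}$$

and some $B$ depending on $k$. Finally,

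$$\mathbb E\,2^{-\nu(w)}=\big(1-\tfrac12m^{-r}\big)^{\lfloor k/r\rfloor}$$

decays exponentially in $k$, while $c(k)=e^{o(k)}$. So $\mathbb EA(w)\le\frac12$ for large $k$. ∎

**Theorem 2.** Let (1) be a regular spherical system, and let the control be normal. Then for almost every $x_0\in\mathbb R^d$ the reflection sequence is well defined and reaches $F$ in finitely many steps. Moreover, there are $C,c>0$ such that

$$\int_{\{x_0\,:\,x_n\notin F\}}\frac{dx_0}{(1+\|x_0\|^2)^d}\le Ce^{-cn}\qquad\text{for all }n,\tag{13}$$

where $c$ depends only on the system. If the indices are independent and uniform, the same bound holds for the expectation of the left side.

*Proof.* Iterate Lemma 4 along a word $w$ of length $nk$, using $\|\mathcal L_v\phi\|_1\le\|\phi\|_1$ for every word $v$. This gives

$$\operatorname{Var}(\mathcal L_w\phi)\le A_n(w)\operatorname{Var}\phi+B_n(w)\|\phi\|_1,\qquad\mathbb EA_n\le2^{-n},\quad\mathbb EB_n\le2B.\tag{14}$$

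*The surviving mass tends to zero on average.* Let $\mathcal L=\frac1m\sum_i\mathcal L_{(i)}$, so that $\mathcal L^j=\mathbb E\mathcal L_w$ over words of length $j$. The numbers $\|\mathcal L^j1\|_1=\mathbb E\,\omega(S_w)$ decrease to some $\mu\ge0$.

By (14), the functions $\mathcal L^{nk}1$ are bounded in $BV$. By (B1), a subsequence converges in $L^1$ to some $\phi\ge0$. Then $\|\mathcal L^j\phi\|_1=\mu=\|\phi\|_1$ for every $j$. By (12), $\phi$ vanishes almost everywhere outside $S_w$, for every word $w$. So $\phi=0$ almost everywhere on $U$, and Lemma 2 gives $\mu=0$.

*Long words contract in $BV$.* By (12), Hölder's inequality and (B1),

$$\|\mathcal L_w\phi\|_1\le C\,\omega(S_w)^{1/d}\|\phi\|_{BV}.$$

For words $w,w'$ of length $nk$, two applications of (14) now bound the operator norm:

$$\|\mathcal L_{ww'}\|_{BV}\le A_n(w')\big(A_n(w)+B_n(w)\big)+C\big(1+B_n(w')\big)\,\omega(S_w)^{1/d}.$$

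Average over independent $w$ and $w'$. The right side tends to $0$ as $n\to\infty$. So there is a length $l$ such that

$$\mathbb E\|\mathcal L_w\|_{BV}\le\tfrac14\quad\text{over the words of length }l.\tag{15}$$

*Conclusion.* Let $w_1,w_2,\dots$ be the consecutive blocks of length $l$ of the control. Then

$$\omega(S_{w_1\cdots w_N})\le\prod_{j=1}^N\|\mathcal L_{w_j}\|_{BV}.$$

For independent uniform indices, the expectation of this product is at most $4^{-N}$.

For a normal control, put $\beta(w)=\|\mathcal L_w\|_{BV}+\frac14$. Normality and Jensen's inequality give

$$\frac1N\sum_{j=1}^N\log\beta(w_j)\longrightarrow\mathbb E\log\beta(w)\le\log\tfrac12.$$

So $\omega(S_{w_1\cdots w_N})\le C(2/3)^N$.

By (5), the density of $\omega$ is comparable to $(1+\|x\|^2)^{-d}$. This proves (13), and termination almost everywhere follows. ∎

The next examples show that the main hypotheses cannot be dropped. All of them are regular spherical systems in $\mathbb R$.

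**Example 3 (Nearest points are trapped in every order).** Let

$$f_1=4-x^2,\qquad f_2=16-(x-5)^2,\qquad f_3=16-(x+5)^2,$$

so that $F=\{|x|\ge9\}$. Consider nearest point reflections on $[-4,4]$. For the first constraint, the points $x\in[0,2)$ go to $4-x\in(2,4]$. For the second, the points $x\in(1,4]$ go to $2-x\in[-2,1)$. The other cases are symmetric.

So $[-4,4]$ is invariant under all three reflections. It is therefore invariant under all relaxed projections, their compositions and their convex combinations. Started there, neither cyclic projections nor any Douglas–Rachford scheme built from these operations can approach $F$. Subgradient reflections solve the same problem by Theorem 2.

**Example 4 (Exceptional starting points exist).** In Example 3, $\mathcal R_{f_2}(3)=-3$ and $\mathcal R_{f_3}(-3)=3$. No other constraint is violated at these points, so the set $\{-3,3\}$ is invariant under every control.

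**Example 5 (Relaxed steps are trapped in every order).** Fix $\gamma\in(0,2)$. Take $\rho>0$ small, put $\eta=\gamma\rho/4$, and let $f_\pm(x)=(1\pm x)(\eta\mp x)$. Then $F=\{|x|\ge1\}$. For $x\in[-\rho,\eta)$,

$$\mathcal R^\gamma_{f_+}x=x+\beta(\eta-x),\qquad\beta=(2-\gamma)\frac{1+x}{1+2x-\eta}.$$

For small $\rho$ we have $0<\beta\le2-\gamma/2$. So the image lies between $x$ and $2\eta+(1-\gamma/2)\rho=\rho$. By symmetry, $[-\rho,\rho]$ is invariant under both relaxed steps.

**Example 6 (The cyclic order can be trapped).** Let

$$f_1=10^4-(x+99)^2,\qquad f_2=10^4-(x-99)^2,\qquad f_3=-x-6,$$

so that $F=[199,\infty)$. The first reflection maps $[-6,0]$ into $[2,8.6]$. The second maps this interval into $[-12,-4]$, and the third returns it to $[-6,0]$.

## 4 Implementations

One step of the method costs $O(d)$ arithmetic operations and uses a single constraint. If a tolerance is allowed, the constraint qualification need not be checked. In particular, equations may be included as pairs of inequalities.

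**Corollary 1.** Let $f_1,\dots,f_m$ be spherical, with $F\ne\emptyset$ and some $\alpha_i>0$. For all sufficiently small $\varepsilon>0$, the conclusions of Theorem 2 hold for the system $f_i-\varepsilon\le0$, $i=1,\dots,m$.

*Proof.* For small $\varepsilon$ the shifted functions are spherical, and condition 2 of Definition 2 holds. Suppose that condition 1 fails at $z$. By Gordan's theorem, $0$ is a convex combination of the active gradients. So $\varepsilon$ is a Clarke critical value of $\max_if_i$. A locally Lipschitz semialgebraic function has only finitely many Clarke critical values [9]. ∎

For 0–1 systems an explicit tolerance gives exact solutions.

**Corollary 2.** Let $A=(a_{ij})$ be an integer matrix with no zero row, and let $b$ be an integer vector. Suppose that $Av\le b$ has a solution $v\in\{0,1\}^d$. Put

$$\varepsilon=\frac1{8\max|a_{ij}|},\qquad q(x)=\sum_{j=1}^dx_j(1-x_j).$$

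Apply subgradient reflections, with a normal control, to

$$Ax\le b+\tfrac12\mathbf 1,\qquad0\le x\le\mathbf 1,\qquad-\varepsilon\le q(x)\le\varepsilon.\tag{16}$$

From almost every starting point the sequence terminates, and rounding its last point gives a 0–1 solution of $Av\le b$.

*Proof.* All constraints in (16) are spherical, the constraint $-q\le\varepsilon$ is a ball, and every 0–1 solution is feasible.

Let $x$ satisfy (16), and let $v$ be its rounding. Since $|x_j-v_j|\le2x_j(1-x_j)$, we have $\sum_j|x_j-v_j|\le2\varepsilon$. So each entry of $A(x-v)$ has absolute value at most $\frac14$. Integrality gives $Av\le b$, and then $Ax\le b+\frac14\mathbf 1$.

Thus only the bounds on $x$ and the constraint $q\le\varepsilon$ can be active. If $q(x)=\varepsilon$, then some $x_j$ lies in $(0,1)\setminus\{\frac12\}$, so $\partial_jq(x)\ne0$ and the bounds on $x_j$ are inactive. In all cases the active gradients are linearly independent. The system is regular, and Theorem 2 applies. ∎

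**Remark (Periodic controls).** By (15) and Markov's inequality, at least three quarters of the words $w$ of length $l$ have $\|\mathcal L_w\|_{BV}<1$. For each of them, iterating the single operator $\Phi_w$ terminates from almost every starting point and satisfies (13). The failure in Example 6 is therefore repaired by most periodic controls with a suitable longer period.

## 5 Discussion

For convex constraints, subgradient reflections are controlled by Fejér monotonicity, and Theorem 1 strengthens this to termination. For spherical constraints, Fejér monotonicity persists in hyperbolic space as inequality (3). On the boundary sphere, where the iterates live, the same inequality says that the method expands. This rules out attracting cycles of infeasible points along which the folds act smoothly. The freedom in the order of the constraints removes the remaining traps.

### 5.1 Further Investigation

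The constants in (13) come from compactness and from Lemma 3, and we have no explicit estimate for them. Corollary 2 covers an NP-complete problem, so a polynomial bound should not be expected. It would be useful to know whether the expected number of steps is at most singly exponential in the size of the data.

The constraint qualification is used to obtain uniform expansion in Lemma 1 and the constant $c_0$ in Lemma 2. We do not know whether one strictly feasible point suffices for termination almost everywhere.

Reflections for ellipsoids of different shapes, and for packing constraints $\|x_a-x_b\|\ge1$, are not conformal in a common metric. Our argument does not cover them. Nor does it cover averaged compositions of subgradient reflections.

### 5.2 Conclusion

Subgradient projections are usually viewed as inexpensive substitutes for nearest point projections, and full reflection as a degenerate choice of parameter. On regular spherical systems, subgradient reflections have a global guarantee that nearest point methods and relaxed steps lack. In a normal order, they find a feasible point in finitely many steps from almost every start.
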